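# Solution mappings of fully convex polynomial lower level problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several methods for optimistic bilevel problems require a lower level with a fixed feasible set and an objective that is fully convex, that is, jointly convex in the variables of both levels. We ask which solution mappings such a lower level can have, and we give a complete answer for polynomial objectives when auxiliary lower level variables are allowed. On a compact convex semialgebraic parameter set, a mapping is the projection of the solution mapping of a fully convex polynomial problem over a box if and only if its graph is compact and semialgebraic and its values are nonempty polytopes. A similar characterization holds for any compact convex semialgebraic feasible set. Hence every convex polynomial lower level over such a set is the projection of a fully convex polynomial one. Moreover, every bounded lower semicontinuous semialgebraic function is the optimistic value function of a problem in the class. We give no size bound in general. For linear lower levels with parametric costs we obtain an explicit objective of degree six.

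**Keywords** Bilevel programming · Fully convex lower level · Inverse parametric optimization · Semialgebraic geometry

## 1 Introduction

The optimal value reformulation of a bilevel program is much easier to handle when the lower level objective is jointly convex in the leader's and the follower's variables, since the optimal value function is then convex (see [5, 13, 15]). Lampariello and Sagratella [12] also take the lower level feasible set to be fixed. They obtain a differentiable value function, a convex Nash game describing the stationary points of a relaxed problem, and a convergent algorithm. Full convexity is usually regarded as restrictive, and other reformulations have been developed that do without it (see e.g. [2, 7]). In [12, Example 1] it is recovered by adding a quadratic term in the leader's variables, provided that the follower's objective is strongly convex in the variables that interact with the leader.

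This leaves a basic question open: *which reactions of the follower does full convexity actually exclude?* We show that, for polynomial data and up to auxiliary variables, it excludes nothing that ordinary convexity allows, and we describe exactly what both allow.

The closest results we know are the following.

- Baes, Diehl and Necoara [1] obtain every continuous single-valued law from a jointly convex parametric program. Their data are general convex functions, not polynomials.
- Hempel, Goulart and Lygeros [9] represent continuous piecewise affine laws by parametric linear and quadratic programs.
- Bolte, Le, Pauwels and Vaiter [4] represent semialgebraic functions as value functions of box-constrained polynomial bilevel programs. Their general construction uses nonconvex lower levels. With convex lower levels they represent piecewise polynomial functions.

Here the objective is both polynomial and fully convex, the mappings may be set-valued and discontinuous, and the conditions are necessary and sufficient.

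In Sect. 2 we derive the necessary conditions. In Sect. 3 we show how to impose a parametric linear system by means of a fully convex objective. In Sect. 4 we compute semialgebraic functions exactly, away from an algebraic set, by strongly convex polynomial programs. These tools are combined in Sect. 5 to prove the main result, Theorem 5.1. Sect. 6 treats the market model of [12] with constant marginal costs. "Appendix A" shows that two features of the main result cannot be removed, and "Appendix B" deals with smooth, nonpolynomial data.

As for notation, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced matrix norm, and $t_+=\max\{t,0\}$. A box is a product of compact intervals. We write $D^2f[\zeta]$ for the second derivative of $f$ in the direction $\zeta$, and $\xi$ always denotes the $x$-component of a direction. The letter $C$ stands for positive constants.

## 2 A class of solution mappings

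We make the following blanket assumptions:

- $X\subset\mathbb R^{n_0}$ and $U\subset\mathbb R^{n_1}$ are nonempty, compact, convex and semialgebraic;
- $O$ is an open ball containing $X$, with closure $\bar O$.

Given a box $B$ and a polynomial $f$, consider the lower level problem

$$
\underset{y,v}{\text{minimize}}\quad f(x,y,v)\qquad\text{s.t.}\quad (y,v)\in U\times B. \tag{1}
$$

**Definition 1** Problem (1) is a *lifting* of $\Sigma:X\rightrightarrows U$ if, for every $x\in X$, the set $\Sigma(x)$ is the projection of the solution set of (1) on the $y$-space. The lifting is *convex* if $f(x,\cdot,\cdot)$ is convex on $U\times B$ for every $x\in X$. It is *fully convex* if $f$ is convex on $O\times U\times B$.

The last notion is that of [12, Definition 1]. If the upper level objective does not involve $v$, replacing a lower level by a lifting of its solution mapping preserves the optimal value and, after projection, the feasible set and the global solutions.

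**Example 1** Let $X=U=[-1,1]$ and let the follower minimize $xy$. Then $\Sigma(0)=U$ and $\Sigma(x)=\{-\operatorname{sign}x\}$ for $x\ne0$. Adding a smooth function of $x$ never gives a convex objective, because the Hessian keeps determinant $-1$. Nevertheless $\Sigma$ has a fully convex lifting, as we shall see. □

We use the following facts of real algebraic geometry (see [3, Chapter 2] and [14]).

- **(F1)** Sets defined by first-order formulas from semialgebraic sets are semialgebraic. A semialgebraic mapping with nonempty values has a semialgebraic selection. If its values are finite, their cardinalities are bounded.
- **(F2)** A semialgebraic set and its Zariski closure have the same dimension. A proper algebraic subset of an irreducible algebraic set has smaller dimension. A semialgebraic function on a nonempty set $A$ is continuous outside a semialgebraic set of dimension less than $\dim A$.
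- **(F3)** A closed semialgebraic set is a finite union of sets $\{p_1\le0,\dots,p_l\le0\}$, where the $p_i$ are polynomials.
- **(F4)** A continuous semialgebraic function on a closed semialgebraic set has at most polynomial growth.
- **(F5)** If $e$ and $P$ are continuous semialgebraic functions on a compact semialgebraic set, and $e$ vanishes wherever $P$ does, then $|e|\le C|P|^{1/k}$ for some integer $k\ge1$.

**Proposition 1** *If $\Sigma$ has a convex lifting, then*

- **(C1)** *the graph of $\Sigma$ is compact and semialgebraic;*
- **(C2)** *there is an integer $m$ such that every value of $\Sigma$ is a nonempty set of the form $\{y\in U: Ay\le b\}$, where $A$ has $m$ rows.*

*Proof* Condition (C1) follows from the continuity of $f$, compactness and (F1).

Fix $x$. The solution set of (1) is nonempty and convex. The polynomial $f(x,\cdot,\cdot)$ is constant on it, hence also on its affine hull $L$. The solution set is therefore $(U\times B)\cap L$, and $\Sigma(x)$ is the intersection of $U$ with the projection of the polyhedron $(\mathbb R^{n_1}\times B)\cap L$. By Fourier–Motzkin elimination, this projection is described by a number of inequalities that is bounded in terms of the dimensions. □

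Note that (C2) concerns one value at a time. It says nothing about how $A$ and $b$ vary with $x$.

## 3 A fully convex reformulation of linear systems

The squared residual of a parametric linear system cannot, in general, be convexified by adding a function of the parameter. This changes once the squared residual is multiplied by a strongly convex weight. Multipliers of this kind are used in [11] to convexify positive polynomials. Here we need the polynomial to keep its zeros.

**Lemma 1** *Let $R(z,w)=A(z)w-b(z)$, with $A$ and $b$ polynomial. For $\varrho>0$ put*

$$
\omega=8\varrho^2+|w|^2,\qquad H(z,w)=\omega\,|R(z,w)|^2 .
$$

*Whenever $|w|\le\varrho$, we have for every direction $(\zeta,\eta)$*

$$
D^2H[(\zeta,\eta)]\ \ge\ -4\omega^2\,\|DA(z)\zeta\|^2-2\omega\,|R|\,\big|D^2_zR[\zeta]\big| . \tag{2}
$$

*Proof* Let $\dot R$ be the derivative of $R$ in the direction $(\zeta,\eta)$. Since $R$ is affine in $w$,

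$$
D^2H=2\omega|\dot R|^2+8(R^T\dot R)(w^T\eta)+2|R|^2|\eta|^2+4\omega R^T(DA\,\zeta)\eta+2\omega R^TD^2_zR[\zeta].
$$

The second term is at least $-|R|^2|\eta|^2-16\varrho^2|\dot R|^2$. The fourth is at least $-|R|^2|\eta|^2-4\omega^2\|DA\,\zeta\|^2$. As $2\omega\ge16\varrho^2$, inequality (2) follows. □

**Theorem 3.1** *Let $K$ be a compact convex set on which $|w|\le\varrho$. Let $A$ and $b$ be polynomial in $x$, and suppose that $\{w\in K: A(x)w=b(x)\}$ is nonempty for every $x\in X$. For all large $\beta$, the polynomial*

$$
f(x,w)=(8\varrho^2+|w|^2)\,|A(x)w-b(x)|^2+\tfrac\beta2|x|^2 \tag{3}
$$

*is convex on $O\times K$. For $x\in X$, its minimizers over $K$ are the solutions of the system in $K$. If $A$ and $b$ are affine, then $f$ has degree at most six and one can take $\beta=324\varrho^4\max_{|\xi|=1}\|DA\,\xi\|^2$.*

*Proof* Apply Lemma 1 with $z=x$. The right-hand side of (2) is at least $-C|\xi|^2$ on $\bar O\times K$. In the affine case its last term vanishes, and $\omega\le9\varrho^2$. The claim on the minimizers is immediate. □

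## 4 A strongly convex scheme for semialgebraic functions

The coefficients in (C2) are in general algebraic, rather than polynomial, functions of $x$, so the follower has to compute them. In this section we do so outside the zero set of a polynomial $\delta$. We first approximate them to within any power of $\delta$, and then remove the error.

Fix a nonzero polynomial $\delta$ with $0\le\delta\le1/2$ on $\bar O$, and put

$$
\Omega=\{x\in\bar O:\delta(x)>0\},\qquad \mathcal A=\mathbb R[x,1/\delta].
$$

A function on $\Omega$, or on the product of $\Omega$ with a box, is *moderate* if its absolute value is at most $\delta^{-N}$ for some $N$. Since $\delta\le1/2$, the elements of $\mathcal A[v]$ and their derivatives are moderate.

**Definition 2** A *solver* is an element $\Phi\in\mathcal A[v]$, together with a box $B$, such that $\nabla^2_v\Phi\succeq I$ on $\Omega\times B$. We denote by $v^*(x)$ the minimizer of $\Phi(x,\cdot)$ over $B$. An *output* is an element $o\in\mathcal A[v]$, and its *value* is $o^*(x)=o(x,v^*(x))$. A function $s:\Omega\to\mathbb R$ is *approximable* if, for every $M$, there are a solver and an output with $|o^*-s|\le\delta^M$ on $\Omega$.

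The mapping $v^*$ is continuous and semialgebraic on $\Omega$. A sum of solvers in disjoint variables is a solver, so finitely many outputs can always be attached to a common solver. It follows that approximable functions are moderate and form a ring containing $\mathcal A$.

The next lemma chains optimization problems by means of rapidly decreasing weights, a device also used in [6].

**Lemma 2** *Let $(\Phi,B)$ be a solver with finitely many given outputs, and let $J$ be a compact interval. Let $G\in\mathcal A[v,u]$ satisfy $\partial_u^2G\ge\delta^N$ on $\Omega\times B\times J$. For every $M$ there is a solver on $B\times J$ whose minimizer $(v',u')$ has the following properties:*

1. *$u'(x)$ minimizes $G(x,v'(x),\cdot)$ over $J$;*
2. *$|o(x,v'(x))-o^*(x)|\le\delta^M$ for each given output $o$.*

*Proof* Let $\delta^{-a}$ bound $|G|$ and the norm of the Hessian of $G$ in $(v,u)$. Put $\Psi=\delta^{-L}\Phi+G$. The second derivative of $\Psi$ in a direction $(\eta,\theta)$ of the $(v,u)$-space is at least

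$$
\big(\delta^{-L}-\delta^{-a}-2\delta^{-2a-N}\big)|\eta|^2+\tfrac12\delta^N\theta^2 .
$$

Hence $2\delta^{-N}\Psi$ is a solver for large $L$, and property 1 is clear.

Comparing the values of $\Psi$ at $(v',u')$ and $(v^*,u')$ gives $\frac12\delta^{-L}|v'-v^*|^2\le2\delta^{-a}$. Outputs have moderate Lipschitz constants in $v$, so property 2 holds for large $L$. □

**Lemma 3** *Let $d\ge1$ and let $c_0,\dots,c_{d-1}$ be approximable, with $c_k\ge0$ for $k\ge1$. Let $T$ be a power of $1/\delta$ with $T\ge1+|c_0|$. Put*

$$
q(x,t)=t^d+\sum_{k<d}c_k(x)t^k,\qquad \tau(x)=\min\{t\ge0:q(x,t)\ge0\}.
$$

*Then $\tau$ is approximable by outputs that lie in $[0,T]$ on the whole of $\Omega\times B$.*

*Proof* For $d=1$ we have $\tau=(-c_0)_+$. This case therefore implies that nonnegative approximable functions are approximable by outputs that are nonnegative on $\Omega\times B$. The argument below uses that consequence only when $d>1$.

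Fix $M$. Choose outputs $o_k$ of a common solver with $|o_k^*-c_k|\le\delta^M$, and with $o_k\ge0$ on $\Omega\times B$ for $k\ge1$. For $u\in[0,1]$ define

$$
\tilde q(x,v,t)=t^d+\delta^Mt+\sum_{k<d}o_k(x,v)t^k,\qquad G(x,v,u)=\int_0^{Tu}\tilde q(x,v,t)\,dt .
$$

Then $\partial_u^2G\ge\delta^M$, so Lemma 2 applies. Write $\tau'=Tu'$, and evaluate $\tilde q$ at $v'$. On $[0,T]$ we have

$$
|\tilde q-q|\le\Delta:=(2d+1)T^d\delta^M .
$$

Also $\tau\le T$, and $q(t')-q(t)\ge(t'-t)^d$ for $t'\ge t\ge0$.

If $\tau'>\tau$, the optimality of $u'$ gives $\tilde q(\tau')\le0$, while $q(\tau)\ge0$. If $\tau'<\tau$, it gives $\tilde q(\tau')\ge0$, while $q(\tau)=0$. In both cases $|\tau'-\tau|^d\le\Delta$. Since $T$ does not depend on $M$, the output $Tu$ achieves any required accuracy. □

In particular, positive parts and finite minima of approximable functions are approximable.

**Lemma 4** *Let $p\in\mathcal A[t]$ be monic of degree $d\ge1$. The real parts $r_1\ge\dots\ge r_d$ of its complex roots are approximable functions of $x$.*

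*Proof* For a monic $g\in\mathcal A[t]$ of positive degree, consider the set of $t$ at which $g$ and all its $t$-derivatives are nonnegative. By Taylor's formula this set is a half-line $[\lambda(g),\infty)$, and $g$ is positive on its interior. The endpoint $\lambda(g)$ is the largest virtual root of $g$ in the sense of [8].

We show by induction on the degree that $\lambda(g)$ is approximable. In degree one it belongs to $\mathcal A$. Otherwise let $\lambda'=\lambda(\partial_tg/\deg g)$. The polynomial $g(\lambda'+t)$ has approximable coefficients, all nonnegative except possibly the constant one. Moreover $\lambda(g)=\lambda'+\tau$, with $\tau$ as in Lemma 3. This completes the induction.

Now let $z_1,\dots,z_d$ be the roots of $p$, and for $1\le j\le d$ put

$$
g_j(t)=\prod_{|I|=|J|=j}\Big(t-\sum_{i\in I}z_i-\sum_{i\in J}z_i\Big),\qquad \alpha_j=r_1+\dots+r_j ,
$$

where $I$ and $J$ range over subsets of $\{1,\dots,d\}$. By the theorem on symmetric polynomials, $g_j\in\mathcal A[t]$.

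All roots of $g_j$ have real part at most $2\alpha_j$. Thus $g_j(2\alpha_j+t)$ is a product of real linear and quadratic factors with nonnegative coefficients, and $\lambda(g_j)\le2\alpha_j$. On the other hand $2\alpha_j$ is a root of $g_j$: let $I$ index $j$ roots with largest real parts, and let $J$ index their conjugates. Hence $\lambda(g_j)=2\alpha_j$. Finally $r_j=\alpha_j-\alpha_{j-1}$, with $\alpha_0=0$. □

**Theorem 4.1** *Let $Z$ be a semialgebraic, relatively closed subset of $\Omega$, and let $s:Z\to\mathbb R$ be continuous and semialgebraic. Suppose that $p(x,s(x))=0$ on $Z$, where $p\in\mathcal A[t]$ is monic of positive degree and its discriminant is a unit of $\mathcal A$. Then there are a solver and an output whose value equals $s$ on $Z$.*

*Proof* *Step 1: selecting the root.* Let $r_1,\dots,r_d$ be as in Lemma 4. They are continuous and semialgebraic. Fix powers $T$ and $T'$ of $1/\delta$ with $|r_i|\le T$ and $T'\ge1+2T$.

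The sets $Z_i=\{x\in Z:s=r_i\}$ are closed in $\Omega$ and cover $Z$. Applying (F3) to the closure of $Z_i$, we find a product $h_i$ of sums of positive parts of polynomials whose zero set in $\Omega$ is $Z_i$. Hence

$$
\hat s=\min\{T,\ r_1+\delta^{-L}h_1,\ \dots,\ r_d+\delta^{-L}h_d\}
$$

is approximable for every $L$. It lies in $[-T,T]$ and satisfies $\hat s\le s$ on $Z$.

Given $M$, consider $Y_i=\{x\in Z:r_i\le s-\delta^M\}$. On $Y_i$ we have $h_i>0$, so $(s-r_i)/h_i$ is continuous and semialgebraic there. The map $x\mapsto(x,1/\delta(x))$ identifies $Y_i$ with a closed semialgebraic set. By (F4), the quotient is at most $\delta^{-L}$ on $Y_i$ when $L$ is large. For such $L$ we get $\hat s\ge s-\delta^M$ on $Z$.

Now apply Lemma 3 with $d=1$, $c_0=-(\hat s+T)$ and the bound $T'$, and subtract $T$ from the output. We conclude that $s$ can be approximated on $Z$, to within any power of $\delta$, by outputs $o$ with $|o|\le T'$ on $\Omega\times B$. The bound $T'$ does not depend on the accuracy.

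*Step 2: removing the error.* Since the discriminant is a unit, $1$ belongs to the ideal of $\mathcal A[t]$ generated by $p$ and $p_t$. Hence there is an integer $a$ such that

$$
p^2+p_t^2\ge\delta^a,\qquad |p_{tt}|\le\delta^{-a}\qquad\text{for }x\in\Omega,\ |t|\le T'+1 .
$$

Let $\gamma$ be a power of $\delta$ with $486\gamma^2\le\delta^{3a}$ on $\Omega$. Choose $o$ as in Step 1 with $|o^*-s|\le\gamma/2$ on $Z$, and put

$$
G(x,v,u)=(8+u^2)\,p\big(x,o(x,v)+\gamma u\big)^2,\qquad u\in[-1,1].
$$

We have

$$
\partial_u^2G=2(8+u^2)\gamma^2(p_t^2+pp_{tt})+8u\gamma pp_t+2p^2 .
$$

Use the inequalities $8\gamma|pp_t|\le\frac43p^2+12\gamma^2p_t^2$ and $18\gamma^2|pp_{tt}|\le\frac13p^2+243\gamma^4p_{tt}^2$. They give, on all of $\Omega\times B\times[-1,1]$,

$$
\partial_u^2G\ \ge\ 4\gamma^2p_t^2+\tfrac13p^2-243\gamma^4\delta^{-2a}\ \ge\ \tfrac12\gamma^2\delta^a .
$$

Apply Lemma 2 so that the value of $o$ changes by at most $\gamma/2$. For $x\in Z$, the number $u=(s(x)-o(x,v'(x)))/\gamma$ lies in $[-1,1]$ and is a zero of the nonnegative, strictly convex function $G(x,v'(x),\cdot)$. It therefore equals $u'(x)$. Thus the output $o+\gamma u$ has value $s$ on $Z$. □

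## 5 The characterization

We first cover $X$ by sets to which Theorem 4.1 applies.

**Lemma 5** *Let $s_1,\dots,s_l:X\to\mathbb R$ be semialgebraic. There are finitely many pairs of polynomials $(P,\delta)$, with $\delta\neq0$ and with $0\le P\le1$ and $0\le\delta\le1/2$ on $\bar O$, such that the sets*

$$
Z=\{x\in X:P(x)=0,\ \delta(x)>0\}
$$

*cover $X$ and, for each pair, every restriction $s_i|_Z$ satisfies the assumptions of Theorem 4.1.*

*Proof* Let $V\subseteq\mathbb R^{n_0}$ be a nonempty irreducible algebraic set, with field of rational functions $\mathbb K$. Call a polynomial in $x$ *admissible* if it does not vanish identically on $V$. Products of admissible polynomials are admissible.

The graph of $s_i$ over $X\cap V$ has dimension at most $\dim V$. By (F2), some polynomial $q(x,t)$ vanishes on this graph but not identically on $V\times\mathbb R$. After multiplication by $t$, we may assume that $q$ has positive degree in $\mathbb K[t]$.

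Let $p$ be the product of the distinct monic irreducible factors of $q$ in $\mathbb K[t]$. Its discriminant is nonzero, and $p^e=qh$ for some integer $e$ and some $h\in\mathbb K[t]$. Write the coefficients of $p$ and $h$ as quotients of polynomials with a common admissible denominator, keeping $p$ monic. Then $p(x,s_i(x))=0$ at every point of $X\cap V$ where the denominator is nonzero. The numerator of the discriminant of $p$ is admissible. By (F2), there is also an admissible polynomial that vanishes at all discontinuity points of $s_i|_{X\cap V}$.

Let $\delta$ be a small positive multiple of the square of the product of these three polynomials over all $i$. Let $P$ be a small positive multiple of a sum of squares with zero set $V$. This pair has the required properties, and its set $Z$ covers $X\cap V$ outside $\{\delta=0\}$. The irreducible components of $V\cap\{\delta=0\}$ have smaller dimension than $V$. Starting from $V=\mathbb R^{n_0}$, the claim follows by induction on the dimension. □

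**Theorem 5.1** *Under the blanket assumptions, the following statements on $\Sigma:X\rightrightarrows U$ are equivalent:*

1. *$\Sigma$ has a fully convex lifting;*
2. *$\Sigma$ has a convex lifting;*
3. *$\Sigma$ satisfies* (C1) *and* (C2).

*Proof* In view of Proposition 1, we only need to show that statement 3 implies statement 1. By (F1) there are semialgebraic, possibly discontinuous, functions $A$ and $b$ such that

$$
\Sigma(x)=\{y\in U:A(x)y\le b(x)\}.
$$

Apply Lemma 5 to their entries and fix one pair $(P,\delta)$, with its set $Z$. We construct a term of the objective that enforces $y\in\Sigma(x)$ for $x\in Z$ and excludes no point of $\Sigma(x)$ for any $x\in X$.

*Step 1: the coefficients.* By Theorem 4.1 there is a solver $(\Phi,B)$ with outputs $\tilde A$ and $\tilde b$ whose values on $Z$ are $A$ and $b$. Choose $N\ge1$ such that $\delta^{N-1}\tilde A$, $\delta^{N-1}\tilde b$ and $\delta^N\Phi$ are polynomials. Put $M=2N+2$ and

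$$
\ell(x,v,y)=\delta^N\big(\tilde A(x,v)y-\tilde b(x,v)\big).
$$

The polynomial $\delta^M\Phi$ is divisible by $\delta^{N+2}$. Its mixed second derivatives in $x$ and $v$ are therefore bounded by $C\delta^{N+1}=C\delta^{M/2}$ on $\bar O\times B$. Its Hessian in $v$ is at least $\delta^MI$. Hence, on $\bar O\times B$,

$$
D^2(\delta^M\Phi)[(\xi,\eta)]\ \ge\ \tfrac12\delta^M|\eta|^2-C|\xi|^2 . \tag{4}
$$

*Step 2: a tolerance that vanishes on $Z$.* On the graph of $\Sigma$ define

$$
e(x,y)=\max_i\,\ell_i(x,v^*(x),y)_+\quad\text{if }\delta(x)>0,
$$

and $e(x,y)=0$ otherwise. This function is semialgebraic, and $0\le e\le C\delta$.

Suppose that points of the graph converge to $(\bar x,\bar y)$ with $P(\bar x)=0$. We claim that $e$ tends to zero along them. If $\delta(\bar x)=0$, this follows from $e\le C\delta$. Otherwise $\bar x\in Z$, and $\bar y\in\Sigma(\bar x)$ by (C1). Then $\ell(\bar x,v^*(\bar x),\bar y)\le0$, and the claim follows from the continuity of $v^*$.

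We may therefore apply (F5) on the closure of the graph of $e$. This gives $e\le\frac\Gamma2P^{1/k}$ for some $\Gamma>0$ and some integer $k\ge1$. Introduce a variable $r\in[0,1]$ and the polynomial

$$
g(x,r)=\frac{r^{2k+1}}{2k+1}+\frac12P(x)^2(1-r)^2 .
$$

Its unique minimizer $r(x)$ solves $r^{2k}=P^2(1-r)$. Thus $r(x)=0$ when $P(x)=0$. Distinguishing the cases $r\ge1/2$ and $r<1/2$, we also find $r(x)\ge\frac12P(x)^{1/k}$. Consequently

$$
e(x,y)\le\Gamma\,r(x)\qquad\text{for all }x\in X,\ y\in\Sigma(x). \tag{5}
$$

Moreover, on $\bar O\times[0,1]$,

$$
D^2g[(\xi,\theta)]\ \ge\ P^2\theta^2-4P\,|\nabla P^T\xi|\,|\theta|-C|\xi|^2\ \ge\ -C'|\xi|^2 . \tag{6}
$$

*Step 3: the inequalities.* Introduce slack variables $\sigma\in[0,\bar\sigma]^m$, where $\bar\sigma=\Gamma+\max|\ell|$ and the maximum is taken over $\bar O\times B\times U$. Put $w=(y,r,\sigma)$, let $\varrho$ bound $|w|$, and define

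$$
R=\delta^M\big(\ell(x,v,y)-\Gamma r\mathbf 1+\sigma\big),\qquad H=(8\varrho^2+|w|^2)\,|R|^2 .
$$

The residual $R$ is affine in $w$ and divisible by $\delta^M$. Lemma 1 with $z=(x,v)$ shows that the second derivative of $H$ in any direction is at least $-C\delta^{2M-2}(|\xi|^2+|\eta|^2)$, where $\eta$ is the $v$-component of the direction. Since $2M-2\ge M$, we can combine this with (4) and (6). For a small constant $\kappa>0$, the polynomial

$$
f_Z=\delta^M\Phi+g+\kappa H
$$

satisfies $D^2f_Z\ge-\beta_Z|\xi|^2$ for some $\beta_Z$, for all $x\in\bar O$ and all feasible values of the other variables.

For $x\in X$ we have

$$
f_Z\ \ge\ \varphi_Z(x):=\min_v\,(\delta^M\Phi)(x,v)+\min_r\,g(x,r).
$$

Let $\Sigma_Z(x)$ be the set of $y\in U$ for which equality holds for some $(v,r,\sigma)$. If $\delta(x)=0$, then $H=0$ and $\Sigma_Z(x)=U$. If $\delta(x)>0$, equality means that $v=v^*(x)$, $r=r(x)$ and $R=0$. In this case

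$$
\Sigma_Z(x)=\{y\in U:\ell(x,v^*(x),y)\le\Gamma r(x)\mathbf 1\}.
$$

By (5), $\Sigma(x)\subseteq\Sigma_Z(x)$ for all $x\in X$. For $x\in Z$ the outputs are exact and $r(x)=0$, so $\Sigma_Z(x)=\Sigma(x)$.

*Step 4: summation.* Give each pair $(P,\delta)$ its own auxiliary variables, keep $y$ common, and put

$$
f=\sum_Z\Big(f_Z+\frac{\beta_Z}2|x|^2\Big).
$$

This polynomial is fully convex, and all auxiliary variables range over a box. Since the sets $Z$ cover $X$, we have $\bigcap_Z\Sigma_Z(x)=\Sigma(x)\ne\emptyset$. The lower bounds $\varphi_Z(x)$ can thus be attained simultaneously. Hence the $y$-components of the minimizers of $f$ are exactly the points of $\Sigma(x)$. □

Theorem 5.1 applies in particular to the solution mapping of any polynomial that is convex on $U$ in the follower's variables. For boxes it takes the following simple form.

**Corollary 1** *A mapping on $X$ is a coordinate projection of the solution mapping of a fully convex polynomial problem over a box if and only if its graph is compact and semialgebraic and its values are nonempty polytopes. This includes every continuous semialgebraic function $X\to\mathbb R^{n_1}$.*

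*Proof* Necessity follows from Proposition 1. For sufficiency, let $U$ be a box containing all the values. The vertices of the values form a semialgebraic family of finite sets. By (F1) their number is bounded, which gives (C2). □

**Corollary 2** *For $\psi:X\to\mathbb R$ the following statements are equivalent:*

1. *$\psi$ is bounded, lower semicontinuous and semialgebraic;*
2. *$\psi(x)=\min\{F(x,w):w\in S(x)\}$, where $F$ is a polynomial and $S(x)$ is the set of minimizers over a box of a polynomial $f(x,\cdot)$, not necessarily convex;*
3. *statement 2 holds with $F$ linear and $f$ fully convex.*

*Proof* Statement 3 implies statement 2. Statement 2 implies statement 1, because $S$ has nonempty values and a compact semialgebraic graph. If statement 1 holds, choose $c\ge\sup|\psi|$, apply Corollary 1 to $\Sigma(x)=[\psi(x),c]$, and take $F=y$. □

Thus, over boxes, a fully convex polynomial follower can present the leader with every optimistic value function that a nonconvex polynomial follower can.

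## 6 Applications in economics

In the market of [12, Sect. 5], a regulator sets prices $p\in X$ and $N$ firms choose production levels. The convexifying term used there is proportional to the reciprocal of the smallest eigenvalue of the firms' cost matrices. It is therefore not available when marginal costs are constant.

In that case, with affine shared constraints, the lower level is

$$
\underset{q}{\text{minimize}}\quad(c-Ep)^Tq\qquad\text{s.t.}\quad q\in U=\{q:Gq\le h\},
$$

where $U$ is a polytope and $E$ repeats the regulated prices once for each firm, so that $\|E\|^2=N$. The dual problem has a basic optimal solution for each $p$. Hence some box $B=[0,\bar\mu]^m$ contains an optimal multiplier for every $p\in X$. Let $\varrho$ bound $|(q,\mu)|$ on $U\times B$. By linear programming duality and Theorem 3.1,

$$
f(p,q,\mu)=\big(8\varrho^2+|q|^2+|\mu|^2\big)\Big(|G^T\mu+c-Ep|^2+\big((c-Ep)^Tq+h^T\mu\big)^2\Big)+162N\varrho^4|p|^2
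$$

is a fully convex lifting of degree six. Its value function on $X$ is $\varphi(p)=162N\varrho^4|p|^2$. The Nash game and the algorithm of [12] therefore apply to the lifted problem.

The tolerance $\varepsilon$ in the relaxed constraint $f\le\varphi+\varepsilon$ can be related to the profit $\gamma(p,q)$ that the firms forgo. Let $R=(R_1,R_2)$ collect the two residuals in $f$. If $q^*$ is optimal, then $\gamma\le R_2-R_1^Tq^*$ for every $\mu\in B$. If $\mu$ is an optimal multiplier, then $R=(0,\gamma)$. Hence

$$
\gamma\le\frac{\sqrt\varepsilon}{3\varrho}\quad\Longrightarrow\quad\min_{\mu\in B}f\le\varphi+\varepsilon\quad\Longrightarrow\quad\gamma\le\sqrt{\frac{(1+\varrho^2)\,\varepsilon}{8\varrho^2}} .
$$

**Remark 1** The square root cannot be avoided. Take any fully convex lifting of the mapping in Example 1, and let $L>0$ be a Lipschitz constant of $\nabla f$. Let $\bar w$ be a lower level solution at $x=0$ with $y=1$. By [12, Proposition 1], $\varphi$ is convex and $\varphi'(0)=\partial_xf(0,\bar w)$. Therefore $f(x,\bar w)-\varphi(x)\le Lx^2/2$. For small $\varepsilon$, the point $(x,\bar w)$ with $x=\sqrt{2\varepsilon/L}$ is feasible for the relaxed problem, while its optimality gap in the original lower level is $2\sqrt{2\varepsilon/L}$.

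## 7 Conclusions

We have characterized, up to projection, the solution mappings of fully convex polynomial lower level problems with a fixed feasible set. They are the same as those of convex polynomial lower levels. In this setting, full convexity is therefore a property of the formulation and places no further restriction on the follower's reaction.

The general construction comes with no useful bound on the degree or on the number of auxiliary variables. Like a reformulation with multipliers, it may also create additional local minimizers in the lifted space. We do not know whether a universal bound on the degree is possible, or whether the lifting can always be chosen to preserve local minimizers.

## Appendix A: On the limits of the representation

Auxiliary variables are needed in Corollary 1.

**Example 2** Let $X=[-1,1]$, $U=[-2,2]$ and $\Sigma(x)=\{x+|x|/2\}$. Suppose that $\Sigma$ is the solution mapping of a polynomial $f(x,y)$ that is convex in $y$ on $U$. Then $\partial_yf(x,3x/2)$ vanishes for $x\in(0,1)$, hence identically. So $3x/2$ is a minimizer for $x<0$ as well, a contradiction. □

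It is also essential that convexity is required only on $O\times U\times B$.

**Proposition 2** *Let $f(x,w)$ be a polynomial that is convex on the whole space, and let $K$ be a polytope. Then $S(x)=\operatorname{argmin}_{w\in K}f(x,w)$ is continuous on $X$ in the Hausdorff metric.*

*Proof* Let $L$ be the subspace of vectors $\eta$ such that $f$ is invariant under translation along $(0,\eta)$. If $w,w'\in S(x)$ are distinct, the polynomial $f$ is constant on the line through $(x,w)$ and $(x,w')$. A finite convex function that is constant on a line is constant on each parallel line. Hence $w'-w\in L$.

It follows that $S(x)=K\cap(a(x)+L)$ for a unique $a(x)\in L^\perp$. The function $a$ has a compact graph, so it is continuous. By Hoffman's error bound [10], the nonempty sets $K\cap(a+L)$ depend Lipschitz continuously on $a$. □

In particular, the mapping in Example 1 has no lifting with a globally convex polynomial objective.

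## Appendix B: Generalizations

If smooth objectives are allowed, neither semialgebraicity nor auxiliary variables are needed. The following is a smooth, set-valued counterpart of the result in [1].

**Theorem B.1** *Let $X$ and $U$ be nonempty compact convex sets. A mapping $\Sigma:X\rightrightarrows U$ is the solution mapping over $U$ of a $C^\infty$ function that is convex on $O\times U$ if and only if it has a compact graph and nonempty convex values.*

*Proof* Necessity is clear. For sufficiency, let $(x,y)\in X\times U$ lie outside the graph. By separation and compactness, there are an affine function $a$ and an open ball $V$ containing $x$ such that $a(y)>0$ and $a\le0$ on $\Sigma(x')$ for all $x'\in V\cap X$. Countably many of the open sets $V\times\{a>0\}$ cover the complement of the graph in $X\times U$. Index them by $i$, and let $\chi_i$ be a smooth function that is positive on $V_i$ and zero elsewhere.

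Let $\vartheta$ be the smooth function that vanishes for $t\le0$ and satisfies $\vartheta''(t)=e^{-1/t}$ for $t>0$. Since $\vartheta''$ is nondecreasing and at most one, we have $\vartheta'(t)^2\le t^2\vartheta''(t)$. Put $f_i(x,y)=\chi_i(x)^2\vartheta(a_i(y))$. For a direction $(\xi,\eta)$ write $\theta=\nabla a_i^T\eta$. On $\bar O\times U$,

$$
D^2f_i=\chi_i^2\vartheta''\theta^2+4\chi_i(\nabla\chi_i^T\xi)\,\vartheta'\theta+\vartheta\,D^2(\chi_i^2)[\xi]\ \ge\ -\beta_i|\xi|^2
$$

for some $\beta_i>0$, by completing the square in $\chi_i\theta$.

Choose $\kappa_i>0$ so small that $\sum_i\kappa_i\beta_i\le1$ and that $\sum_i\kappa_if_i$ converges, with all derivatives, uniformly on compact sets. Then

$$
f=\tfrac12|x|^2+\sum_i\kappa_if_i
$$

is smooth and convex on $O\times U$. The series is nonnegative, and its zero set in $X\times U$ is the graph of $\Sigma$. Since the values of $\Sigma$ are nonempty, $\Sigma$ is the solution mapping of $f$. □
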